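# Optimal Tracking of Drifting Skills with Gossip Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by rating systems for games and model leaderboards, we study how accurately one can track Bradley–Terry skills that drift at speed $\nu$ when games are played on an arbitrary comparison graph. We introduce Gossip-Elo, a variant of Elo with constant memory per player and constant work per game. Up to logarithmic factors, its error on the skill difference of two players is of order $(\nu R)^{1/3}+\nu/\lambda$, where $R$ is their effective resistance and $\lambda$ is the spectral gap of the Fisher information. We show that no estimator improves on the first term. This determines the minimax tracking error, up to a universal constant and on every graph, when $\nu^2$ is below $R\lambda^3$ by a polylogarithmic factor. Some restriction on $\nu$ is necessary for this rate. Elo itself is suboptimal: for small $\nu$ and every step size, its error is at least of order $(\nu/\lambda)^{1/3}$. When skills are constant, Gossip-Elo attains the Cramér–Rao constant for all pairs in a single pass.

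## 1 INTRODUCTION

A rating system estimates the skills of $N$ players from a stream of pairwise games. The best known one is Elo, in which the loser of each game pays some rating points to the winner. Elo is popular because it is local (a game only affects its two players) and because it follows skills that change over time.

In this work we ask how well changing skills can be followed. Aldous (2017) raised the question of the tracking accuracy of Elo-type algorithms, and Olesker-Taylor and Zanetti (2024) left tracking open in their analysis of Elo on general graphs. Zanetti (2026) extended that analysis to changing skills, with Euclidean error bounds controlled by the contraction rate of the chain. As far as we know, the optimal tracking error on a general graph was unknown, and so was whether a local system can attain it. Even for constant skills, the guarantees of Olesker-Taylor and Zanetti are polynomially worse than those of offline estimators on poorly connected graphs.

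Our approach comes from distributed online optimization. Achddou, Cesa-Bianchi, and Qiu (2024) study agents who can only interact when both are available. They write the agents' state as $z_{t+1}=W_tz_t+g_t$, where the $W_t$ are random gossip matrices. They then compare the agents with an omniscient agent and use the mean-square contraction of the products of the $W_t$. We design a rating update that has exactly this form, with the outcomes of the games performing the gossip.

**Main contributions.**

- We design Gossip-Elo and bound its tracking error for every pair of players on every connected graph (Theorem 1). The bound extends to matchmaking based on the published ratings.
- For constant skills, the error is sub-Gaussian with the Cramér–Rao variance, up to a factor arbitrarily close to one, after order $\log^2(NT)/\lambda$ rounds (Theorem 2).
- We prove a lower bound of $(\nu R)^{1/3}/8$ for all estimators (Theorem 3). For slow drift, Gossip-Elo matches it up to a universal constant (Corollary 1).
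- For small $\nu$, Elo with any constant step size has error at least $(\nu/2\lambda)^{1/3}$ (Theorem 4). On the cycle, this exceeds the optimum by a factor of order $N^{1/3}$.
- For fast drift, no estimator attains the rate $(\nu R)^{1/3}$ on all graphs (Theorem 5). We do not determine the optimal rate in that regime.

**Technical challenges.** A local system needs a large step size to move information across the graph, and it can remove the resulting noise by averaging over time. For Elo, averaging does not remove the bias of the equilibrium distribution, which depends on the step size. We therefore use an update that is linear in an auxiliary variable and whose expected fixed point encodes the skills exactly, for every step size.

We decompose this variable into the state of an omniscient agent, who uses the true winning probabilities, and a deviation. Mean-square contraction controls the first part. Applied to the deviation, it would force the step size to shrink with $\lambda$. Instead, we show that the variance added by each game is paid for by the energy that the same game dissipates. This bounds the deviation independently of the graph. An electrical potential then converts the time average of the deviation into martingales whose variance is governed by the effective resistance.

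## 2 SETTING AND NOTATION

Let $V=[N]$ with $N\ge2$, let $\sigma(a)=1/(1+e^{-a})$, and let $\operatorname{osc}(z)=\max_vz(v)-\min_vz(v)$. For a pair $e=\{i,j\}$ with $i<j$, write $b_e=b_{ij}=\mathbf e_i-\mathbf e_j$. The skills $\theta_1,\theta_2,\ldots\in\mathbb R^N$ form an unknown sequence, fixed in advance. It has *drift* $\nu$ if $\operatorname{osc}(\theta_{t+1}-\theta_t)\le\nu$ for all $t$.

At each round $t=1,2,\ldots,T$:

1. The system publishes ratings $x_t\in\mathbb R^N$.
2. A matching $M_t$ of the players is drawn from a fixed distribution, independently of everything else.
3. For each $e=\{i,j\}\in M_t$ with $i<j$, player $i$ wins with probability $\sigma(b_e^\top\theta_t)$, independently. We write $Y_{t,e}\in\{0,1\}$ for the indicator of this event.

Let $q_e=\Pr(e\in M_t)$. The *comparison graph* $G$ consists of the pairs with $q_e>0$ and is assumed connected. The Fisher information of one round is the Laplacian
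$$F(\theta)=\sum_eq_e\,\sigma'(b_e^\top\theta)\,b_eb_e^\top .$$
We write $\lambda(\theta)$ for its smallest nonzero eigenvalue and $R_\theta(i,j)=b_{ij}^\top F(\theta)^+b_{ij}$ for the effective resistance. Since $F(\theta)\preceq I/2$, we have $4\le R_\theta(i,j)\le2/\lambda(\theta)$.

Only skill differences are identifiable, so we measure performance by
$$\mathrm{Err}_t(i,j)=\big|b_{ij}^\top(x_t-\theta_t)\big| .$$

A system is *local* if each rating is a function of a state held by its player, and each state is updated using only itself, the opponent's state, the outcome, the clock, and random bits.

**Remark 1.** The protocol includes the case of one game per round. It also includes stochastic availability, where a scheduled game takes place only if both players are active (see Section 6).

## 3 THE GOSSIP-ELO ALGORITHM

In Elo with step size $\eta$, the loser $l$ pays $\eta\,\sigma(x(l)-x(w))$ rating points to the winner $w$. In Gossip-Elo, payments are made in a separate *stake* $y$ and are proportional to the loser's stake. Ratings change only at the end of an epoch.

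> **Algorithm 1: Gossip-Elo** (run by each player $v$)
>
> **Input:** step size $\gamma\in(0,1/2]$, burn-in $\tau$, window $H$, initial rating $x(v)$.
>
> For each epoch of $n=\tau+H$ rounds:
>
> 1. Set $y_0(v)=1$.
> 2. For $t=1,\ldots,n$: if $v$ plays, the loser $l$ pays $\gamma\,\sigma(x(l)-x(w))\,y_{t-1}(l)$ to the winner $w$. Let $y_t(v)$ be the stake of $v$ after the round.
> 3. Set $x(v)\leftarrow x(v)+\log\Big(\frac1H\sum_{t=\tau+1}^ny_{t-1}(v)\Big)$.

Stakes remain positive. The sum in step 3 can be updated lazily, so each game takes constant time.

We now write one epoch as a gossip recursion. Let $h_t(v)=e^{\theta_t(v)-x(v)}$ and $D_t=\operatorname{diag}(h_t)$. For $e=\{i,j\}$, let $p=\sigma(b_e^\top\theta_t)$ and $\hat p=\sigma(b_e^\top x)$. Comparing the odds of $p$ and $\hat p$ gives
$$a_{t,e}:=p(1-\hat p)\,h_t(j)=(1-p)\hat p\,h_t(i). \tag{1}$$
Let $\xi_{t,e}=Y_{t,e}-p$ and $m_{t,e}=\hat p\,y_{t-1}(i)+(1-\hat p)\,y_{t-1}(j)$. The gain of player $i$ is
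$$\gamma\big[Y_{t,e}(1-\hat p)y_{t-1}(j)-(1-Y_{t,e})\hat p\,y_{t-1}(i)\big]=-\gamma a_{t,e}\,b_e^\top D_t^{-1}y_{t-1}+\gamma\,\xi_{t,e}m_{t,e}.$$
Therefore
$$y_t=W_ty_{t-1}+\gamma g_t,\qquad W_t=I-\gamma L_tD_t^{-1}, \tag{2}$$
where $L_t=\sum_{e\in M_t}a_{t,e}b_eb_e^\top$ and $g_t=\sum_{e\in M_t}\xi_{t,e}m_{t,e}b_e$.

The matrix $W_t$ is nonnegative and column-stochastic, and it does not depend on the outcomes of the epoch. Moreover, $W_th_t=h_t$ for every matching. Gossip thus drives the stakes towards a multiple of $h_t$, and $\log h_t$ is the correction that the ratings need.

## 4 UPPER BOUNDS

Fix $\delta\in(0,1)$ and let $\ell=\log(5N^2T/\delta)$. Our main result bounds the error of all pairs at once (all proofs are in the appendix).

**Theorem 1.** *For every $B\ge0$ there is $c>0$ such that the following holds. Assume that the skills have drift $\nu$, that $\operatorname{osc}(x_1-\theta_1)\le B$, and that $\lambda(\theta_t)\ge\lambda$ for all $t\le T$. Run Gossip-Elo with $\gamma=c/\ell$ and $\tau=H$, where $H\ge\ell^2/(c^2\lambda)$ and $\nu H\le c$. Then, with probability at least $1-\delta$, for all $4H<t\le T$ and all $i\ne j$,*
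$$\mathrm{Err}_t(i,j)\le3\sqrt{\frac{R_{\theta_t}(i,j)\,\ell}{H}}+21\,\nu H. \tag{3}$$
*For fixed $t,i,j$ and $1\le s\le\ell$, bound (3) holds with $s$ in place of $\ell$ with probability at least $1-\delta-5e^{-s}$.*

Let $R$ bound the resistances of the pairs of interest, and take $H=\lceil\max\{(R\ell/\nu^2)^{1/3},\ \ell^2/(c^2\lambda)\}\rceil$. Provided $\nu H\le c$, bound (3) becomes
$$\mathrm{Err}_t(i,j)=O\Big((\nu R\ell)^{1/3}+\frac{\nu\ell^2}{\lambda}\Big). \tag{4}$$
Players need to know $\gamma$ and $H$, but not the structure of $G$. No cap is imposed on the ratings. The range of the skills enters only through the Fisher information and the initial error $B$.

**Rating-based matchmaking.** The proof treats each epoch conditionally on the past. Hence Theorem 1 remains true if the distribution of the matchings is chosen anew at the start of each epoch, as any function of the published ratings and earlier games. The gap must be at least $\lambda$ in each epoch, and the resistance in (3) is computed with the distribution of the preceding epoch.

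For constant skills, the Cramér–Rao bound on the variance of an unbiased estimate of $b_{ij}^\top\theta$ is $R_\theta(i,j)/T$. The next result attains this constant in the tail.

**Theorem 2.** *For all $B\ge0$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds. Assume $\theta_t\equiv\theta$, $\operatorname{osc}(x_1-\theta)\le B$, $\lambda(\theta)\ge\lambda$, and $T\ge C\ell^2/\lambda$. Run two epochs with $\gamma=c/\ell$ and $\tau=\lceil\ell^2/(c^2\lambda)\rceil$, using windows $\tau$ and $T-3\tau$. Then, for every pair and every $1\le s\le\ell$,*
$$\Pr\left(\mathrm{Err}_{T+1}(i,j)>(1+\varepsilon)\sqrt{\frac{2R_\theta(i,j)\,s}{T}}\right)\le5e^{-s}+\delta .$$
*For $s=\ell$, the error bound holds for all pairs simultaneously with probability at least $1-\delta$.*

**Comparison with previous bounds.** Consider bounded constant skills and one game per round. Olesker-Taylor and Zanetti (2024, Theorem 2.5) bound the mean squared error per player of capped, time-averaged Elo by $O(\log^2N/(N\lambda^2T))$. Since $\sum_{i<j}R_\theta(i,j)=N\operatorname{tr}F(\theta)^+$, Theorem 2 gives $O(\ell\operatorname{tr}F(\theta)^+/(NT))$ for the centered ratings. On the cycle, these bounds are $\tilde O(N^5/T)$ and $\tilde O(N^2/T)$, respectively.

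For $T$ polynomial in $N$, our condition $T\lambda\gtrsim\ell^2$ has the same order as the spectral condition used by Han, Luo, and Xu (2026) for the offline maximum likelihood estimator. For changing skills, (3) controls each pair by its own resistance, which can be much smaller than $1/\lambda$.

## 5 LOWER BOUNDS

Let $\mathcal C(\theta^\circ,\nu)$ be the class of sequences with drift $\nu>0$ and $\operatorname{osc}(\theta_t-\theta^\circ)\le1$ for all $t$. An *estimator* may use all the games, and may know $q$, $\nu$, and $\theta^\circ$.

**Theorem 3.** *Pick any distribution of matchings, any $\theta^\circ$, and any pair $i,j$, and let $R=R_{\theta^\circ}(i,j)$. Assume $\nu R\le1$ and $T\ge(R/\nu^2)^{1/3}$. For every estimator there is a sequence in $\mathcal C(\theta^\circ,\nu)$ such that*
$$\Pr\Big(\mathrm{Err}_T(i,j)\ge\tfrac18(\nu R)^{1/3}\Big)\ge\tfrac38 .$$

Together with Theorem 1, this gives the minimax rate.

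**Corollary 1.** *For every $B\ge0$ there is $c'>0$ such that the following holds. Let $R=R_{\theta^\circ}(i,j)$ and $\lambda=\lambda(\theta^\circ)$. Assume $\operatorname{osc}(x_1-\theta^\circ)\le B$, $T>5(R/\nu^2)^{1/3}$, and*
$$\nu^2\le\frac{c'R\lambda^3}{\log^6(NT)}. \tag{5}$$
*Then Theorem 3 applies, and suitably tuned Gossip-Elo satisfies $\mathrm{Err}_T(i,j)\le40(\nu R)^{1/3}$ with probability at least $0.9$ on every sequence in $\mathcal C(\theta^\circ,\nu)$.*

For Elo, the resistance is replaced by the inverse spectral gap.

**Theorem 4.** *Pick any distribution of matchings and let $\lambda=\lambda(0)$. There is $\nu_0>0$, depending on $q$, such that for all $\nu\le\nu_0$ and every step size $\eta>0$, the Elo ratings satisfy*
$$\sup_{\mathcal C(0,\nu)}\ \limsup_{t\to\infty}\ \max_{i,j}\ \sqrt{\mathbb E\,\mathrm{Err}_t(i,j)^2}\ \ge\ \Big(\frac{\nu}{2\lambda}\Big)^{1/3}.$$

This statement concerns the Elo ratings themselves and not their time averages. Finally, a condition such as (5) cannot be dropped.

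**Theorem 5.** *Let $D$ be the distance between $i$ and $j$ in $G$.*

*(a) If $4\le D\le\min\{T,1/\nu\}$, then for every $\theta^\circ$ and every local system there is a sequence in $\mathcal C(\theta^\circ,\nu)$ with $\Pr(\mathrm{Err}_T(i,j)\ge\nu D/10)\ge1/2$.*

*(b) There is a universal $c>0$ such that, if $\nu\le c$ and $D\ge1/(c\nu)$, then for every estimator there is a sequence with drift $\nu$ and adjacent skill differences at most $3$ for which $\Pr(\mathrm{Err}_T(i,j)\ge c\nu^2D)\ge1/2$.*

For example, take a three-dimensional torus of side about $\nu^{-2}$, with each $q_e$ of constant order. All resistances are $O(1)$, yet part (b) forces a constant error.

## 6 THE COMPARISON GRAPH

Let $G$ be $k$-regular, with bounded skill differences between neighbors. Split its edges into $k+1$ matchings (Vizing's theorem) and schedule a uniformly random one in each round. Each player is independently active with probability $p$, so $q_e=p^2/(k+1)$. Write $\bar\nu=\nu/p^2$ and let $R^*$ be the largest resistance. Standard estimates give the following orders for the worst pair. The last column omits logarithmic factors.

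| Graph | $p^2R^*$ | $\lambda/p^2$ | Optimal error | Elo error (small $\nu$) is at least | Range (5) |
|---|---|---|---|---|---|
| Clique, expander | $1$ | $1$ | $\bar\nu^{1/3}$ | $\bar\nu^{1/3}$ | $\bar\nu\lesssim1$ |
| 3-dim torus | $1$ | $N^{-2/3}$ | $\bar\nu^{1/3}$ | $\bar\nu^{1/3}N^{2/9}$ | $\bar\nu\lesssim N^{-1}$ |
| 2-dim torus | $\log N$ | $N^{-1}$ | $(\bar\nu\log N)^{1/3}$ | $(\bar\nu N)^{1/3}$ | $\bar\nu\lesssim N^{-3/2}$ |
| Cycle | $N$ | $N^{-2}$ | $(\bar\nu N)^{1/3}$ | $(\bar\nu N^2)^{1/3}$ | $\bar\nu\lesssim N^{-5/2}$ |

## 7 OPEN PROBLEMS

When (5) fails, a gap remains between the term $\nu/\lambda$ in (4) and the lower bound $\nu D$ for local systems. On tori with $p=1$, $D$ is of order $\lambda^{-1/2}$, so it is natural to ask whether accelerated gossip closes the gap. Our tuning of $H$ requires bounds on $\nu$, $R$, and $\lambda$, and we do not know how to adapt to them locally. Finally, our bounds do not exploit cancellations in the drift, and are not sharp when skills follow random walks.

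## A Additional related works

For constant skills and offline estimation, the role of effective resistance was identified by Hendrickx et al. (2019). Entrywise bounds on general graphs were proved by Chen (2023), Han et al. (2026), and Yang and Ma (2026). Bong et al. (2020) and Karlé and Tyagi (2023) estimate smoothly changing skills by pooling nearby rounds and solving a global problem. The balance between window length and drift in (3) is the usual one for such estimators.

Cortez and Tossounian (2024) study the equilibrium of Elo with constant skills, and arXiv:2612.36369 studies its variance under rating-based matching. Urnings (Bolsinova et al., 2022) is a different local system, designed to have an explicit equilibrium distribution.

The balance equation (1) underlies Rank Centrality (Negahban et al., 2017). Reweighting it by a current estimate is due to Maystre and Grossglauser (2015), and Fan et al. (2025) prove efficiency of an offline two-step version. Algorithm 1 can be viewed as a single-pass, push-sum implementation (Kempe et al., 2003) of this idea.

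Lemma 2 adapts the contraction argument in Lemma 2 of Achddou et al. (2024), which goes back to Boyd et al. (2006). The telescoping in Lemma 3 is analogous to the one used for load balancing by Sauerwald and Sun (2012). Decomposition (10) is of the type introduced by Polyak and Juditsky (1992). The benefit of averaging a linear recursion with a large step size was emphasized by Bach and Moulines (2013).

## B Preliminary results

We use two inequalities for a sum $S$ of square-integrable martingale differences $X_k$. Let $\langle S\rangle$ be the sum of their conditional variances.

- (Freedman, 1975.) If $|X_k|\le b$ and $\langle S\rangle\le v$ surely, then $\Pr(|S|>\sqrt{2vs}+bs)\le2e^{-s}$.
- (Bercu and Touati, 2008, Theorem 2.1.) For all $v,s>0$, $\Pr\big(|S|\ge\sqrt{2vs},\ \sum_kX_k^2+\langle S\rangle\le v\big)\le2e^{-s}$.

Since $|\sigma''|\le\sigma'$, we also have
$$F(\theta')\preceq e^{\operatorname{osc}(\theta'-\theta)}F(\theta). \tag{6}$$

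The upper bounds follow from a statement about one epoch. Its rounds are numbered $1,\ldots,n$, with $n=\tau+H$. The ratings are $x$ during the epoch and $x^+$ after it.

**Proposition 1.** *For every $\beta>0$ there is $c_\beta\in(0,1/2]$ such that the following holds. Let $\ell\ge\log(Nn)$. Assume that the skills have drift $\nu$, that $\lambda(\theta_t)\ge\lambda$ for $t\le n$, and that*
$$\operatorname{osc}(x-\theta_1)+\nu n\le\beta,\qquad\gamma\ell\le c_\beta,\qquad H\ge\tau\ge\frac{\ell}{c_\beta\gamma\lambda},\qquad\nu n\le c_\beta .$$
*Then, for every pair $i,j$ and every $1\le s\le\ell$, with probability at least $1-5e^{-s}$,*
$$\big|b_{ij}^\top(x^+-\theta_n)\big|\le e^{9\beta}\left(\sqrt{\frac{2R_{\theta_n}(i,j)\,s}{H}}+6\nu n\right).$$

In the rest of this section and in Appendix C, we work under these assumptions. Let $K=e^\beta$. The letter $C$ denotes constants that depend only on $\beta$, and $c_\beta$ is taken small in terms of them. Note that $e^\ell\ge n\ge H\ge1/(c_\beta\lambda)\ge1/c_\beta$. The *schedule* is $(M_1,\ldots,M_n)$.

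Adding a multiple of $\mathbf 1$ to each $\theta_t$, we may assume $\|\theta_{t+1}-\theta_t\|_\infty\le\nu$ and $\|\theta_t-x\|_\infty\le\beta$. Thus $h_t\in[1/K,K]^N$ and $e^{\nu n}\le K$. Write $\|z\|_t^2=\sum_vh_t(v)z(v)^2$ and $\bar L_t=\mathbb E L_t$.

**Lemma 1 (Dissipation).** *We have $a_{t,e}/\sigma'(b_e^\top\theta_t)\in[1/K,K]$. In particular, $\bar L_t\succeq F(\theta_t)/K$ and $L_t\preceq(K/2)I$. Moreover, $W_t^\top=D_t^{-1}W_tD_t$ is row-stochastic, and for all $z$,*
$$\|W_t^\top z\|_t^2\le\|z\|_t^2-\gamma\,z^\top L_tz. \tag{7}$$

*Proof.* By (1),
$$a_{t,e}\Big(\frac p{h_t(i)}+\frac{1-p}{h_t(j)}\Big)=p(1-p),\qquad a_{t,e}\Big(\frac1{h_t(i)}+\frac1{h_t(j)}\Big)=(1-p)\hat p+p(1-\hat p)\le1 .$$
The first identity gives the bounds on $a_{t,e}$. The second shows that $W_t^\top=I-\gamma D_t^{-1}L_t$ is nonnegative, and its rows sum to one. Since the edges of $M_t$ are disjoint, it also gives $L_tD_t^{-1}L_t\preceq L_t$. Finally,
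$$\|W_t^\top z\|_t^2=\|z\|_t^2-2\gamma z^\top L_tz+\gamma^2z^\top L_tD_t^{-1}L_tz,$$
which yields (7). ∎

The omniscient agent replaces each outcome by its probability. Its stakes are $\bar y_0=\mathbf 1$ and $\bar y_t=W_t\bar y_{t-1}$.

**Lemma 2 (Omniscient agent).** *We have $\bar y_{t-1}\le K^3\mathbf 1$ for all $t\le n$. With probability at least $1-e^{-2\ell}$, there is $\mu\in[1/K,K]$ such that, for all $\tau<t\le n$,*
$$\|D_t^{-1}\bar y_{t-1}-\mu\mathbf 1\|_\infty\le2K\nu n+1/n .$$

*Proof.* Let $\bar u_t=D_t^{-1}\bar y_{t-1}$, so that $\bar u_{t+1}=D_{t+1}^{-1}D_tW_t^\top\bar u_t$. Define $u_1=\bar u_1$ and $u_{t+1}=W_t^\top u_t$. Row-stochasticity gives $u_t\in[1/K,K]^N$. Nonnegativity gives $e^{-\nu n}u_t\le\bar u_t\le e^{\nu n}u_t$ entrywise. This proves the first claim, and also $\|\bar u_t-u_t\|_\infty\le2K\nu n$.

Let $\Phi_t=\min_\alpha\|u_t-\alpha\mathbf 1\|_t^2$. Then $\Phi_1\le NK$ and $u_t^\top\bar L_tu_t\ge\lambda\Phi_t/K^2$. Since $M_t$ is independent of $u_t$, inequality (7) gives
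$$\mathbb E\,\Phi_{t+1}\le e^{\nu}\big(1-\gamma\lambda/K^2\big)\,\mathbb E\,\Phi_t .$$
Using $\operatorname{osc}(u_t)^2\le2K\Phi_t$ and Markov's inequality,
$$\Pr\big(\operatorname{osc}(u_{\tau+1})>1/n\big)\le2K^3Nn^2e^{-\gamma\lambda\tau/K^2}\le e^{-2\ell}.$$
For $t>\tau$, all entries of $u_t$ lie between the extreme entries of $u_{\tau+1}$. Take $\mu=u_{\tau+1}(1)$. ∎

To bound the deviation from the omniscient agent, we truncate the noise. Let $\tilde m_{t,e}=\min\{m_{t,e},K^4\}$ and $\tilde g_t=\sum_{e\in M_t}\xi_{t,e}\tilde m_{t,e}b_e$. Define
$$\Delta_0=0,\qquad\Delta_t=W_t\Delta_{t-1}+\gamma\tilde g_t,\qquad\rho=20K^6\sqrt{\gamma\ell}. \tag{8}$$

**Lemma 3 (Deviation).** *For every $t\le n$ and every vector $z$ determined by the schedule,*
$$\Pr\big(|\langle z,\Delta_t\rangle|>\rho\|z\|_2\big)\le2e^{-8\ell}.$$

*Proof.* Condition on the schedule, and set $z_t=z$ and $z_{k-1}=W_k^\top z_k$. Then
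$$\langle z,\Delta_t\rangle=\gamma\sum_{k\le t}\sum_{e\in M_k}\xi_{k,e}\,\tilde m_{k,e}\,b_e^\top z_k$$
is a sum of martingale differences indexed by the games. Each is at most $2\gamma K^4\|z\|_2$ in absolute value, because $\|z_k\|_\infty\le\|z\|_\infty$. By Lemma 1, their conditional variances sum to at most $\gamma^2K^9\sum_kz_k^\top L_kz_k$.

Let $E_k=\|z_k\|_k^2$ and $E_0=0$. By (7),
$$0\le\gamma\,z_k^\top L_kz_k\le E_k-e^{-\nu}E_{k-1}.$$
Multiplying the right-hand side by $e^{\nu k}\ge1$ and summing gives
$$\gamma\sum_kz_k^\top L_kz_k\le e^{\nu t}E_t\le K^2\|z\|_2^2 .$$
The total variance is thus at most $\gamma K^{11}\|z\|_2^2$. Apply Freedman's inequality with $s=8\ell$, and use $\gamma\ell\le1$. ∎

## C Proof of Proposition 1

Write $d=b_{ij}$, $R=R_{\theta_n}(i,j)$, and $U_t=D_t^{-1}\Delta_{t-1}$. Unless specified otherwise, sums range over $\tau<t\le n$. We call an event *negligible* if its probability is at most $Ce^{-2\ell}$.

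**Reduction to a linear statistic.** By Lemma 3 and a union bound, $\|\Delta_t\|_\infty\le\rho$ for all $t\le n$ outside a negligible event. For small $c_\beta$, we have $\rho\le K^4-K^3$. An induction using (2) and Lemma 2 then shows that the truncation is never active and that $y_t=\bar y_t+\Delta_t$.

Let $\hat u=\frac1H\sum_tD_t^{-1}y_{t-1}$. Step 3 of the algorithm gives $\|x^+-\theta_n-\log\hat u\|_\infty\le\nu n$. On the event of Lemma 2, every entry of $\hat u$ is at least
$$K^{-1}-2K\nu n-1/n-K\rho\ \ge\ K^{-2}.$$
The logarithm is $K^2$-Lipschitz on $[K^{-2},\infty)$, so
$$\big|d^\top(x^+-\theta_n)\big|\le2\nu n+K^2\left(4K\nu n+\frac2n+\frac1H\Big|\sum_t\langle d,U_t\rangle\Big|\right). \tag{9}$$

**Decomposition.** Let $f_t=\bar L_t^+d$ be the electrical potential, and let $r_t=d^\top f_t=f_t^\top\bar L_tf_t$. By Lemma 1 and (6),
$$r_t\le K^2R,\qquad\|f_t\|_2^2\le K^3R/\lambda .$$
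As $f_t$ is harmonic outside $\{i,j\}$, the maximum principle gives $\operatorname{osc}(f_t)=r_t$. By (8), $\gamma L_tU_t=\Delta_{t-1}-\Delta_t+\gamma\tilde g_t$. Since $d=\bar L_tf_t$, we obtain
$$\sum_t\langle d,U_t\rangle=\underbrace{\sum_t\langle f_t,\tilde g_t\rangle}_{(A)}+\underbrace{\sum_t\big\langle(\bar L_t-L_t)f_t,U_t\big\rangle}_{(B)}+\underbrace{\frac1\gamma\sum_t\langle f_t,\Delta_{t-1}-\Delta_t\rangle}_{(C)}. \tag{10}$$

**Term (A).** Let $Q=\sum_tf_t^\top L_tf_t$. Its summands are independent, lie in $[0,CR/\lambda]$, and have means $r_t$. Their variances therefore sum to at most $CR^2H/\lambda$. Since $\ell/(\lambda H)\le c_\beta$, Freedman's inequality gives
$$Q\le(K^2+C\sqrt{c_\beta})RH\le K^3RH$$
outside a negligible event.

Condition on such a schedule. Term (A) is a sum of martingale differences $\xi_{t,e}\tilde m_{t,e}b_e^\top f_t$. They are bounded by $K^6R$, and their conditional variances sum to at most $K^9Q\le K^{12}RH$. Also, $Rs/H\le2\ell/(\lambda H)\le2c_\beta$. Hence, with probability at least $1-2e^{-s}$,
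$$|(A)|\le K^6\sqrt{2RHs}+K^6Rs\le\big(K^6+C\sqrt{c_\beta}\big)\sqrt{2RHs}.$$

**Term (B).** Let $w_t=D_t^{-1}(\bar L_t-L_t)f_t$ and $X_t=\langle w_t,\Delta_{t-1}\rangle$. The vector $w_t$ has mean zero and depends only on $M_t$. Thus the $X_t$ are martingale differences for the filtration $(\mathcal F_t)$ generated by the rounds.

Since $0\preceq L_t,\bar L_t\preceq(K/2)I$, we have $\|w_t\|_2^2\le K^3(r_t+f_t^\top L_tf_t)$. By Lemma 3 and the bound on $Q$, outside a negligible event,
$$\sum_tX_t^2\le\rho^2\sum_t\|w_t\|_2^2\le C\rho^2RH .$$
For the conditional variances, we have
$$\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le C\rho^2RH+Z,\qquad Z=\sum_t\mathbb E\big[X_t^2\,\mathbb 1\{|X_t|>\rho\|w_t\|_2\}\mid\mathcal F_{t-1}\big].$$
We always have $\|w_t\|_2^2\le CR/\lambda\le CRn$. Since each $W_k$ is column-stochastic, we also have $\|\Delta_{t-1}\|_2\le\|\Delta_{t-1}\|_1\le K^4Nn$. Lemma 3 then gives
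$$\mathbb EZ\le CRN^2n^4e^{-8\ell}\le CRe^{-4\ell}.$$
By Markov's inequality, $Z\le R\le\rho^2RH$ outside a negligible event. The Bercu–Touati inequality now shows that, outside negligible events and an event of probability at most $2e^{-s}$,
$$|(B)|\le C\rho\sqrt{RHs}\le C\sqrt{c_\beta}\sqrt{RHs}.$$

**Term (C).** Summation by parts gives
$$\gamma\cdot(C)=\langle f_{\tau+1},\Delta_\tau\rangle-\langle f_n,\Delta_n\rangle+\sum_{t=\tau+1}^{n-1}\langle f_{t+1}-f_t,\Delta_t\rangle .$$
By (1), $a_{t+1,e}/a_{t,e}\in[e^{-2\nu},e^{2\nu}]$. Let $\phi=f_{t+1}-f_t$, so that $\bar L_{t+1}\phi=(\bar L_t-\bar L_{t+1})f_t$. The Cauchy–Schwarz inequality over the edges yields
$$\phi^\top\bar L_{t+1}\phi\le C\nu\sqrt{r_t}\,\sqrt{\phi^\top\bar L_{t+1}\phi}.$$
Since $\phi\perp\mathbf 1$, it follows that $\|\phi\|_2\le C\nu\sqrt{R/\lambda}$. Applying Lemma 3 to each inner product, outside a negligible event,
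$$|(C)|\le\frac{C\rho}\gamma\sqrt{\frac R\lambda}\,(1+\nu n)\le C\sqrt{\frac{R\ell}{\gamma\lambda}}\le C\sqrt{c_\beta}\sqrt{RH}.$$

**Conclusion.** We have $2/n\le\sqrt{c_\beta R/H}$, because $R\ge4$ and $H\ge1/c_\beta$. Substituting the three bounds in (9) gives
$$\big|d^\top(x^+-\theta_n)\big|\le6K^3\nu n+\big(K^8+C\sqrt{c_\beta}\big)\sqrt{2Rs/H}.$$
The failure probability is at most $4e^{-s}+Ce^{-2\ell}$. For small $c_\beta$, this is at most $5e^{-s}$, and $K^8+C\sqrt{c_\beta}\le K^9$. ∎

## D Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Here $n=2H$. We apply Proposition 1 to each complete epoch, conditionally on the past. We use $\beta=B+1$ for the first epoch and $\beta=1/20$ for the others. For small $c$, the last three hypotheses hold in every epoch, and the first hypothesis holds in the first epoch.

Suppose the conclusion holds in some epoch with $s=\ell$ for all pairs. Since $2R\ell/H\le4\ell/(\lambda H)\le4c^2$, the quantity $\operatorname{osc}(x-\theta_1)+\nu n$ of the next epoch is at most
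$$14c\,e^{9(B+1)}+3c\le1/20$$
for small $c$. The first hypothesis therefore holds in the next epoch too. By induction, the conclusion holds for all epochs and pairs, except with probability at most $T\binom N2\cdot5e^{-\ell}\le\delta$.

If $t>4H$, then $x_t$ was produced by an epoch with $\beta=1/20$ that ended at most $2H$ rounds earlier. Since then, skill differences have changed by at most $2\nu H$. By (6), resistances have changed by a factor of at most $e^{1/20}$. Hence
$$\mathrm{Err}_t(i,j)\le e^{9/20}\left(\sqrt{2e^{1/20}R_{\theta_t}(i,j)\,\ell/H}+12\nu H\right)+2\nu H,$$
which implies (3). For the last claim, apply Proposition 1 with the given $s$ to the epoch that produced $x_t$. ∎

*Proof of Theorem 2.* Choose $\beta$ with $e^{9\beta}=\sqrt{1+\varepsilon}$. Apply Proposition 1 to the first epoch with parameter $B+1$ and $s=\ell$. Except with probability $\delta/2$, the new ratings satisfy $\operatorname{osc}(x-\theta)\le2c\,e^{9(B+1)}$, which is at most $\beta$ for small $c$. For large $C$, the second window satisfies $T-3\tau\ge\max\{\tau,T/(1+\varepsilon)\}$. Applying Proposition 1 to the second epoch with parameter $\beta$ gives the first claim. A union bound over pairs gives the second. ∎

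*Proof of Corollary 1.* Since $R\lambda\le2$, condition (5) makes $\nu R$ as small as we wish. In particular, $\nu R\le1$ and $(R/\nu^2)^{1/3}\ge R\ge4$. Let $H=\lceil(R/\nu^2)^{1/3}\rceil\le\frac54(R/\nu^2)^{1/3}$.

By (6), $\lambda(\theta_t)\ge\lambda/e$ and $R_{\theta_t}(i,j)\le eR$ on the class. Thus, for small $c'$, condition (5) implies the hypotheses of Theorem 1 with $\delta=1/20$ and initial error $B+1$. Taking $s=\log100$ gives the constant $3\sqrt{e\log100}+21\cdot\frac54<40$. ∎

## E Proof of Theorem 3

Let $f=F(\theta^\circ)^+b_{ij}/R$. Then $b_{ij}^\top f=\operatorname{osc}(f)=1$ and $f^\top F(\theta^\circ)f=1/R$. Let $m=\lfloor\frac12(R/\nu^2)^{1/3}\rfloor$. As $(R/\nu^2)^{1/3}\ge R\ge4$, we have $\frac14(\nu R)^{1/3}\le\nu m\le\frac12$. Both
$$\theta_t=\theta^\circ\qquad\text{and}\qquad\theta_t'=\theta^\circ+\nu(t-T+m)_+f$$
therefore belong to $\mathcal C(\theta^\circ,\nu)$.

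For $|z|\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(a+z)$ is at most $e^{|z|}\sigma'(a)z^2/2\le\sigma'(a)z^2$. Hence the divergence between the two laws of the data is at most $m(\nu m)^2/R\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The two values of the skill difference at time $T$ are $\nu m$ apart. Under one of the two sequences, the error is thus at least $\nu m/2$ with probability at least $3/8$. ∎

## F Proof of Theorem 4

Let $\varepsilon=(\nu/2\lambda)^{1/3}$, and suppose that the left-hand side is smaller than $\varepsilon$. Let $z_t$ be the projection of $x_t-\theta_t$ onto $\mathbf 1^\perp$, and let $F=F(0)$. The Elo update is
$$x_{t+1}=x_t+\eta\sum_{e\in M_t}\big(Y_{t,e}-\sigma(b_e^\top x_t)\big)b_e .$$

**The step size is small.** Take $\theta_t\equiv0$. Using $r(\sigma(r)-\frac12)\le r^2/4$ and $\operatorname{Var}Y_{t,e}=1/4$, we get
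$$\mathbb E\|z_{t+1}\|_2^2-\mathbb E\|z_t\|_2^2\ge\frac\eta2\sum_eq_e\big(\eta-\mathbb E(b_e^\top z_t)^2\big).$$
If $\eta\ge\varepsilon^2$, the right-hand side is eventually bounded below by a positive constant. Then $\mathbb E\|z_t\|_2^2\to\infty$, which contradicts the boundedness of the pairwise errors. Hence $\eta<\varepsilon^2$, that is, $\nu/(\eta\lambda)>2\varepsilon$.

**A small step size lags.** In this step, the constants in $O(\cdot)$ depend only on $q$. Choose $\phi$ with $F\phi=\lambda\phi$ and $\operatorname{osc}(\phi)=1$, and let $m=\lfloor\sqrt\varepsilon/\nu\rfloor$. Take $\theta_t=\alpha_t\phi$, where $\alpha_t$ starts at zero and alternately rises and falls by $\nu$ per round, for $m$ rounds at a time. For small $\nu$, we have $m\ge1$ and the sequence belongs to $\mathcal C(0,\nu)$.

Consider a rising segment late enough that all pairwise root mean squared errors are at most $\varepsilon$. On it, $\mu_t=\mathbb Ez_t$ satisfies $\operatorname{osc}(\mu_t)\le\varepsilon$. Since $|\sigma(a+r)-\sigma(a)-r/4|\le|r|(|a|+|r|)$,
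$$\mu_{t+1}-\mu_t=-\eta F\mu_t-\nu\phi+\eta\,O(\varepsilon^{3/2}).$$
Sum over the segment and multiply by $F^+/(\eta m)$. Writing $\bar\mu$ for the average of the $\mu_t$, we obtain
$$\frac\nu{\eta\lambda}\,\phi=-\bar\mu+O(\varepsilon^{3/2})+O\Big(\frac{\nu\sqrt\varepsilon}\eta\Big).$$
Taking oscillations gives
$$\frac\nu{\eta\lambda}\big(1-O(\sqrt\varepsilon)\big)\le\varepsilon\big(1+O(\sqrt\varepsilon)\big).$$
For small $\nu$, this contradicts $\nu/(\eta\lambda)>2\varepsilon$. ∎

## G Proof of Theorem 5

**(a)** We use the propagation delay, as in the lower bound of Achddou et al. (2024). Let $S$ be the ball of radius $\lfloor D/2\rfloor$ around $i$, and let $m=\lfloor D/2\rfloor-1\ge D/5$. Compare the constant sequence $\theta^\circ$ with $\theta^\circ+\nu(t-T+m)_+\mathbf 1_S$.

Couple the two runs so that only games across the boundary of $S$, in the last $m$ rounds, can have different outcomes. In a local system, a discrepancy travels at most one edge per round. By time $T$, it therefore only reaches players within distance $m-1$ of the endpoints of the boundary edges. Both $i$ and $j$ are at distance at least $m$ from these endpoints, so their ratings coincide in the two runs. The two skill differences are $\nu m$ apart, and the claim follows.

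**(b)** Let $k(v)$ be the distance from $i$ to $v$, and let $\theta^\circ(v)=k(v)\bmod3$. Consider the random sequence $\theta_t(v)=\theta^\circ(v)+\frac\nu4s_t(v)$, where the $s_t(v)$ are independent uniform signs. Every realization has drift $\nu$.

Distinct games involve distinct signs. After averaging over the signs, the outcomes are therefore independent given the matchings. A game with $b_e^\top\theta^\circ=a$ is won with probability
$$\sigma(\psi(a)):=\tfrac12\sigma(a)+\tfrac14\sigma(a+\nu/2)+\tfrac14\sigma(a-\nu/2).$$
The function $\psi$ is odd. Since $\sigma''(a)/\sigma'(a)=-\tanh(a/2)$, Taylor's theorem gives, for $|a|\le2$,
$$\psi(a)=a-\frac{\nu^2}{16}\tanh(a/2)+O(\nu^4).$$

Let $(a_1,a_2,\ldots)=(1,1,-2,1,1,-2,\ldots)$, and define constant skills $\theta'(v)=\sum_{k\le k(v)}\psi(a_k)$. The endpoints of each edge have equal or consecutive values of $k(\cdot)$. Hence $\theta'$ and the random sequence induce exactly the same law on the data.

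Since $2\tanh(1/2)-\tanh(1)>0.16$, we have $\sum_{k\le D}\tanh(a_k/2)\ge D/20$. So, for every realization of the signs,
$$\big|b_{ij}^\top(\theta_T-\theta')\big|\ge\frac{\nu^2D}{320}-O(\nu^4D)-\frac\nu2\ge2c\,\nu^2D$$
when $c$ is small.

If the estimate is at distance at least $c\nu^2D$ from $b_{ij}^\top\theta'$ with probability at least $1/2$, then $\theta'$ is the required sequence. Otherwise, the error under the random sequence is at least $c\nu^2D$ with probability at least $1/2$, and the same holds for some realization of the signs. ∎
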